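# THE COST OF IGNORING THE RANDOMIZATION PROBABILITIES: BOUNDS IN TERMS OF SHARED INFORMATION, WITHOUT SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Robins and Ritov proved that, in continuously stratified random sampling, no estimator of the population mean that ignores the selection probabilities $\pi(x)$ is uniformly consistent when the regression $p(x)$ is unrestricted. We determine how much information $\pi$ must contain about $p$ for this failure to occur. Let the outcome be dichotomous and $\pi$ be bounded away from zero. We show that the posterior mean under one fixed prior for $p$ has mean squared error $O\{(I+\log n)/n\}$, uniformly over all pairs of rational step functions, where $I$ is the algorithmic mutual information of $p$ and $\pi$. Neither function need be smooth or estimable. An oracle inequality extends the bound to all measurable pairs, and to sequentially randomized trials with bounded covariate densities.

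Conversely, if $\pi$ may be as small as $1/4$, the minimax risk of estimators that ignore $\pi$, over the pairs that share at most $k$ bits, is $k^{1-o(1)}/n$ for $C\log n\le k\le n$. Uniform consistency over these pairs is possible if and only if $k=o(n)$. The prior is not computable, and no computable estimator has the same guarantee. For random $(p,\pi)$ we prove an analogue for arbitrary priors in terms of Shannon information, which is of exact order when the prior for $p$ is correct. Finally, we show that a likelihood-based rule can match the lifetime coverage of design-based intervals at essentially the same length. This requires that the designers' private information and the misspecification of the prior both tend to zero per study.

## 1. INTRODUCTION

Likelihood-based and design-based statisticians disagree on whether an analysis may disregard the probabilities with which subjects were selected. Robins and Ritov [1] sharpened the disagreement by means of the following model.

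We observe $n$ independent copies of $(X,R,RY)$, with $X$ uniform on $[0,1]^d$. Given $X$, the dichotomous variables $Y$ and $R$ are independent, with means $p(X)$ and $\pi(X)\ge\sigma>0$. The target is $\psi=\int p(x)\,dx$. The likelihood is the product of a factor in $p$ and a factor in $\pi$. A Bayesian with independent priors, or anyone who obeys the strict likelihood principle, therefore reports the same estimate whether or not $\pi$ is known. As in reference 1, we call such an estimator strict factorization-based (SFB). For our purposes it is simply a function of the data that does not involve $\pi$.

The Horvitz–Thompson estimator [2], which uses $\pi$, has mean squared error at most $1/(n\sigma)$. Yet no SFB estimator is uniformly consistent [1]. Since $\pi$ is unknown in an observational study, the same result is the standard argument that absence of unmeasured confounding does not make such a study as good as a trial [3].

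The usual conclusion is that $p$ and $\pi$ cannot both be too complicated, and much is now known about how much smoothness is needed [4]. But the pairs $(p,\pi)$ used in the impossibility proof have a second feature: the two functions oscillate together, following one long sequence of signs. Bayesian commentators have stressed this dependence [5, 6], and Linero [7] shows how strong an assumption prior independence can be. Dependence in the ordinary sense, however, is a property of a prior. It has no meaning for the single pair that generated the data, and so it yields no guarantee at that pair.

In this paper we measure the dependence of a single pair by its algorithmic mutual information $I(p:\pi)$. This is the number of bits by which a description of $p$ can be shortened when $\pi$ is given. Janzing and Schölkopf [8] postulated that distinct causal mechanisms share little information in this sense, and used the postulate to infer causal structure. We show that the same quantity controls the error of estimation.

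Let $\hat\psi$ be the posterior mean of $\psi$ under the Solomonoff–Levin prior [9, 10] on rational step functions $p$. This prior involves neither $\pi$ nor $n$ nor the choice of target. Our main result implies that

$$E(\hat\psi-\psi)^2\le \frac{48\,\{I(p:\pi)+\log n+c\}}{n\sigma}\tag{1}$$

for every $n$ and all rational step functions with $0<p<1$ and $\pi\ge\sigma$, where $c$ is a constant. Each function may take vastly more than $n$ bits to describe. Only the bits they have in common are charged.

Sections 2 and 3 set out a general model and define shared information. In Section 4 we bound the posterior mass outside any computable design-based confidence set, and deduce an oracle inequality that extends (1) to all measurable pairs. One consequence is that this Bayes estimator, which never models the selection process, is doubly robust.

In Section 5 we prove lower bounds in the sampling model with $\sigma\le1/4$. The oracle inequality has the right order whenever its main term exceeds a multiple of $(\log n)/n$, and uniform consistency fails exactly when the number of shared bits allowed is not $o(n)$. Section 6 treats arbitrary priors and random parameters, and gives an estimator that can be computed by linear programming. Section 7 returns to the criterion of coverage over a statistician's lifetime that was introduced in reference 1.

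The closest earlier work is by Ritov *et al.* [11]. They construct priors that depend on the known $\pi$. They also prove that, when a uniformly $n^{1/2}$-consistent estimator exists, a Bayes estimator is $n^{1/2}$-consistent at almost every parameter under its prior. That statement is asymptotic, and its exceptional set may vary with the design.

Barron and Cover [12] bound the risk of minimum complexity estimators by an approximation error plus a description length divided by $n$. Our oracle inequality has that form, with the description length of $p$ replaced by the part that $p$ shares with $\pi$. Vovk and V'yugin [13] relate the validity of Bayesian inference to the algorithmic randomness of the parameter under the prior. Chen *et al.* [14] estimate means of arbitrary outcomes when the law of the sampled set is known. In a classification problem, Hu and Peale [15] show that sample complexity can be governed by a dimension that two function classes have in common. We know of no earlier bound of the form (1), or of its converse. Technical devices are credited where they are used.

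## 2. THE MODEL AND THE HORVITZ–THOMPSON ESTIMATOR

Throughout, $\log$ has base 2, $\ln$ is the natural logarithm, and the Kullback–Leibler divergence $\mathrm{KL}$ is defined with $\ln$. Risk means mean squared error.

An observation $O$ takes values in the product of a cube $[0,1]^d$ and a finite set, and $\lambda$ is the product of Lebesgue and counting measure. A parameter $\theta\in\Theta$ describes the population and a parameter $\gamma\in\Gamma$ describes the design. We assume the following.

(A) For each $(\theta,\gamma)\in\Theta\times\Gamma$, the product $L_1(\theta;o)L_2(\gamma;o)$ of two non-negative factors is the $\lambda$-density of a law $P_{\theta,\gamma}$.

(B) The target $\psi(\theta)$ lies in $[0,1]$. For some rational $\sigma\in(0,1)$ there is a function $t(o;\gamma)\in[0,1/\sigma]$ with $E_{\theta,\gamma}\,t(O;\gamma)=\psi(\theta)$ for all $(\theta,\gamma)$.

*Example 1.* In the sampling model, $\theta=p$ and $\gamma=\pi$ are measurable functions with values in $[0,1]$ and $[\sigma,1]$, and

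$$L_1=[p(X)^Y\{1-p(X)\}^{1-Y}]^R,\qquad L_2=\pi(X)^R\{1-\pi(X)\}^{1-R},\qquad t=RY/\pi(X).$$

*Example 2.* In a sequentially randomized trial, $O=(X_1,R_1,\ldots,X_m,R_m,Y)$ with dichotomous treatments and outcome. The factor $L_1$ is the product of the conditional densities of the $X_j$ and of $Y$ given the past, and $L_2$ is the product of the treatment probabilities. Let $\psi$ be the mean outcome had everyone always been treated. If $L_2\ge\sigma$ whenever all $R_j=1$, then (B) holds with $t=Y\prod_jR_j/L_2$. The case $m=1$ is a two-arm trial with an unknown covariate law.

The sample $\mathbf O=(O_1,\ldots,O_n)$ consists of independent draws from $P_{\theta,\gamma}$. We write $L_1(\theta)$ and $L_2(\gamma)$ for the products of the factors over the sample. Put

$$T_\gamma=\min\Big\{1,\;n^{-1}\sum_i t(O_i;\gamma)\Big\},\qquad \kappa=n\sigma/6 .$$

**Lemma 1.** Under (A) and (B), $E_{\theta,\gamma}\exp[\kappa\{T_\gamma-\psi(\theta)\}^2]\le3$.

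*Proof.* The variables $t(O_i;\gamma)-\psi(\theta)$ are bounded in absolute value by $1/\sigma$ and have variance at most $1/\sigma$. Truncation at 1 can only reduce the error, and makes it at most 1. Bernstein's inequality therefore gives, for all $u>0$,

$$P\{|T_\gamma-\psi(\theta)|>u\}\le 2e^{-3n\sigma u^2/8}\le 2e^{-2\kappa u^2}.$$

The expectation is thus at most $1+\int_1^\infty2v^{-2}\,dv=3$. ∎

We shall often use the Donsker–Varadhan inequality, which states that, for bounded $g$,

$$E_P\,g\le \mathrm{KL}(P\|Q)+\ln E_Q\,e^{g}.\tag{2}$$

## 3. INFORMATION SHARED BY TWO PARAMETER VALUES

A *step function* on the sample space is a rational-valued function that, for each value of the discrete coordinates, is constant on the dyadic cubes of some order. It is specified by a finite table. Sums, products, quotients with positive denominator, and integrals of step functions can all be computed exactly. We single out subsets $\Theta_0\subset\Theta$ and $\Gamma_0\subset\Gamma$ of *finitely described* parameters, subject to two conditions.

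(C) $\Theta_0$ and $\Gamma_0$ are identified with decidable sets of binary strings. For their members, $\psi(\theta)$ is rational and $L_1(\theta;\cdot)$, $L_2(\gamma;\cdot)$ and $t(\cdot;\gamma)$ are step functions, all computable from the strings.

(D) There are $\theta_*\in\Theta_0$ and $B<\infty$ with $0<L_1(\theta;o)\le B\,L_1(\theta_*;o)$ for all $\theta\in\Theta_0$ and all $o$.

In Example 1 we take all step functions with $0<p<1$ and $\sigma\le\pi\le1$, each coded by its smallest table. Then (D) holds with $\theta_*\equiv1/2$ and $B=2$. In Example 2 we take all conditional laws to be step functions, those in $L_1$ being positive and bounded by a fixed constant.

Fix a universal prefix machine. The complexity $K(x\mid y)$ is the length of its shortest program that prints the string $x$ when given $y$, and $K(x)$ is the case of empty $y$. A function is *lower semicomputable* if it is the increasing limit of a computable sequence of rational approximations. We use three standard facts (reference 16, Chapter 3 and Section 4.3), each of which also holds without the condition $y$.

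(K1) The function $2^{-K(x\mid y)}$ is lower semicomputable, and $\sum_x2^{-K(x\mid y)}\le1$.

(K2) (Coding theorem.) If $q(x\mid y)\ge0$ is lower semicomputable and $\sum_xq(x\mid y)\le1$ for all $y$, then $q(x\mid y)\le C_q2^{-K(x\mid y)}$ for a constant $C_q$.

(K3) For computable $g$ and $h$, $K\{g(x,y)\mid y\}\le K\{x\mid h(y)\}+O(1)$. A string of length $N\ge2$ has complexity at most $N+O(\log N)$.

**Definition.** For $(\theta,\gamma)\in\Theta_0\times\Gamma_0$, the shared information is

$$I(\theta:\gamma)=\max\{0,\;K(\theta)-K(\theta\mid\gamma)\}.$$

We write $\mathcal P_k$ for the set of finitely described pairs with $I(\theta:\gamma)\le k$. For an arbitrary pair in $\Theta\times\Gamma$ we define the index

$$\rho_n(\theta,\gamma)=\inf_{(\tilde\theta,\tilde\gamma)\in\Theta_0\times\Gamma_0}\Big\{\mathrm{KL}(P_{\theta,\gamma}\|P_{\tilde\theta,\tilde\gamma})+\frac{I(\tilde\theta:\tilde\gamma)}{n}\Big\},$$

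where the divergence refers to one observation.

The next lemma, a form of Levin's conservation inequalities [10], shows how pairs with little shared information arise. A *$b$-bit generator* is a self-delimiting program of length at most $b$ that may toss any number of fair coins before printing a string.

**Lemma 2.** Let $(\theta,\gamma)$ be a random finitely described pair. Suppose that either (a) the conditional law of $\theta$ given $\gamma$ is always a mixture of output laws of $b$-bit generators, or (b) the same holds for $\gamma$ given $\theta$. Then $E\,I(\theta:\gamma)\le b+O(1)$. In particular, every fixed pair satisfies $I(\theta:\gamma)\le\min\{K(\theta),K(\gamma)\}+O(1)$.

*Proof.* Apply (K2) to $\sum_e2^{-|e|}P(e\text{ prints }x)$, where $e$ runs over generators and $|e|$ is length. This shows that a $b$-bit generator prints $x$ with probability at most $C2^{b-K(x)}$. In case (a), (K1) then gives

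$$E\{2^{K(\theta)-K(\theta\mid\gamma)}\mid\gamma\}\le C2^b\sum_x2^{-K(x\mid\gamma)}\le C2^b.$$

In case (b),

$$E\{2^{K(\theta)-K(\theta\mid\gamma)}\mid\theta\}\le C2^{b+K(\theta)}\sum_y2^{-K(y)-K(\theta\mid y)}\le C'2^b,$$

because the last sum, as a function of $\theta$, satisfies the hypotheses of (K2). In both cases $E\,2^{I}\le1+C''2^b$, and Jensen's inequality completes the proof. ∎

## 4. A BAYES ESTIMATOR THAT IGNORES THE DESIGN

Give $\theta\in\Theta_0$ prior mass proportional to $2^{-K(\theta)}$. The posterior and the estimator are

$$\Pi(\theta\mid\mathbf O)=\frac{2^{-K(\theta)}L_1(\theta)}{\sum_{\theta'\in\Theta_0}2^{-K(\theta')}L_1(\theta')},\qquad \hat\psi=\sum_{\theta\in\Theta_0}\psi(\theta)\,\Pi(\theta\mid\mathbf O).$$

Both depend on the data only through the likelihood for $\theta$, up to proportionality. They therefore obey the strict likelihood principle.

### 4.1. The posterior and design-based inference

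Let $f_n(\theta,\gamma;\mathbf O)\ge0$ measure the evidence against $\theta$ available to an analyst who knows $\gamma$. We call $f$ a *computable test* if, for all $n$ and all finitely described pairs,

- $E_{\theta,\gamma}f_n(\theta,\gamma;\mathbf O)\le1$, and
- $f_n(\theta,\gamma;\cdot)$ is the increasing limit of a sequence of non-negative step functions computable from $(n,\theta,\gamma)$.

**Theorem 1.** Assume (A), (C) and (D). For each computable test $f$ there is a constant $C$ such that, for all $n$ and all $(\theta,\gamma)\in\Theta_0\times\Gamma_0$,

$$E_{\theta,\gamma}\sum_{\theta'\in\Theta_0}f_n(\theta',\gamma;\mathbf O)\,\Pi(\theta'\mid\mathbf O)\le C\,n^3\,2^{I(\theta:\gamma)}.$$

*Remark 1.* Consider a design-based confidence set with error probability at most $\alpha_n$. Suppose that $\alpha_n$ is a computable rational and that the indicator of excluding $\theta$ is a computable step function. Dividing this indicator by $\alpha_n$ gives a computable test. Hence the expected posterior mass outside the set is at most $Cn^32^{I}\alpha_n$, although the posterior was formed without knowledge of $\gamma$ or of the set.

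The idea of the proof is that, if the posterior performs badly at $(\theta,\gamma)$, this fact can be used to describe $\theta$ more briefly once $\gamma$ is given. The obstacle is that the posterior is a ratio of two uncomputable sums, so it cannot be used in a description. We replace its denominator by the partial sum available when mass is assigned to $\theta$, and show that this costs only a factor of order $n$.

*Proof.* By (K1) there is a computable sequence $(a_s,\theta_s)$, $s\ge1$, of non-negative rationals and members of $\Theta_0$, such that

$$\sum_{s:\,\theta_s=\theta}a_s=2^{-K(\theta)}\qquad(\theta\in\Theta_0).$$

Moving one term to the front, we may assume that $\theta_1=\theta_*$ and $a_1>0$. Define the following functions of the sample:

$$M_s=\sum_{r\le s}a_rL_1(\theta_r),\qquad M=\lim_sM_s,\qquad G_\gamma=\sum_{\theta\in\Theta_0}2^{-K(\theta)}L_1(\theta)f_n(\theta,\gamma;\cdot).$$

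The quantity to be bounded is $E_{\theta,\gamma}(G_\gamma/M)$. By the definition of a test and (K1),

$$\int G_\gamma L_2(\gamma)\,d\lambda^n=\sum_{\theta\in\Theta_0}2^{-K(\theta)}E_{\theta,\gamma}f_n(\theta,\gamma;\mathbf O)\le1.\tag{3}$$

By (D), $M\le B^nM_1/a_1$. Since $1-1/v\le\ln v$, we have, with $M_0=0$,

$$\sum_{s\ge1}\frac{M_s-M_{s-1}}{M_s}\le1+\ln\frac{M}{M_1}\le C_1n\tag{4}$$

at every sample point, for an integer $C_1$ that depends only on $B$ and $a_1$.

For finitely described pairs put

$$q_n(\theta\mid\gamma)=\sum_{s:\,\theta_s=\theta}a_s\int\frac{G_\gamma}{M_s}\,L_1(\theta)L_2(\gamma)\,d\lambda^n,$$

and put $q_n=0$ for other strings. Each $M_s$ is a positive computable step function, and $G_\gamma$ is an increasing limit of computable step functions. Hence $q_n(\theta\mid\gamma)$ is lower semicomputable in $(n,\theta,\gamma)$. Because $a_sL_1(\theta_s)=M_s-M_{s-1}$, inequalities (3) and (4) give

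$$\sum_\theta q_n(\theta\mid\gamma)=\int G_\gamma L_2(\gamma)\sum_s\frac{M_s-M_{s-1}}{M_s}\,d\lambda^n\le C_1n.$$

Thus (K2) applies to $\sum_nq_n/(2C_1n^3)$, and yields $q_n(\theta\mid\gamma)\le Cn^32^{-K(\theta\mid\gamma)}$. On the other hand $M_s\le M$, so that

$$q_n(\theta\mid\gamma)\ge2^{-K(\theta)}E_{\theta,\gamma}(G_\gamma/M).$$

Comparing the two bounds proves the theorem. ∎

### 4.2. The oracle inequality

**Theorem 2.** Assume (A)–(D). There is a constant $c$, depending only on the model and the reference machine, with the following properties.

(i) For every $n$ and every $(\theta,\gamma)\in\Theta\times\Gamma$,

$$E_{\theta,\gamma}\{\hat\psi-\psi(\theta)\}^2\le\frac{48}{\sigma}\Big\{\rho_n(\theta,\gamma)+\frac{\log n+c}{n}\Big\}.$$

(ii) For every $n$, $k\ge0$ and $\alpha\in(0,1)$, the interval

$$\hat\psi\pm\Big[\frac{50\{k+\log(n/\alpha)+c\}}{n\sigma}\Big]^{1/2}$$

covers $\psi(\theta)$ with probability at least $1-\alpha$ at every pair in $\mathcal P_k$.

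*Proof.* By Lemma 1, $f_n=\frac13\exp[\kappa\{\psi(\theta)-T_\gamma\}^2]$ is a computable test; the partial sums of the exponential series supply the step functions. Let $C\ge1$ be its constant in Theorem 1.

Fix a finitely described pair $(\tilde\theta,\tilde\gamma)$. Write $\tilde I$, $\tilde T$ and $\tilde\psi$ for $I(\tilde\theta:\tilde\gamma)$, $T_{\tilde\gamma}$ and $\psi(\tilde\theta)$. Theorem 1 and Jensen's inequality give

$$E_{\tilde\theta,\tilde\gamma}\exp\{\kappa(\hat\psi-\tilde T)^2\}\le3Cn^32^{\tilde I}.\tag{5}$$

By (5), Lemma 1 and Markov's inequality,

$$P_{\tilde\theta,\tilde\gamma}(|\hat\psi-\tilde\psi|>2u)\le6Cn^32^{\tilde I}e^{-\kappa u^2}.$$

This proves (ii), since $72\ln2<50$.

For (i), let $D=\mathrm{KL}(P_{\theta,\gamma}\|P_{\tilde\theta,\tilde\gamma})$, which we may assume finite. Applying (2) to (5) and to Lemma 1, we obtain

$$\kappa\,E_{\theta,\gamma}\{(\hat\psi-\tilde T)^2+(\tilde T-\tilde\psi)^2\}\le2nD+\ln(9Cn^32^{\tilde I}).\tag{6}$$

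It remains to compare $\tilde\psi$ with $\psi(\theta)$. The factorization (A) gives

$$D=\mathrm{KL}(P_{\theta,\gamma}\|P_{\tilde\theta,\gamma})+\mathrm{KL}(P_{\theta,\gamma}\|P_{\theta,\tilde\gamma}).$$

Hence the densities $g$ and $\tilde g$ of $P_{\theta,\gamma}$ and $P_{\tilde\theta,\gamma}$ satisfy $\int(g^{1/2}-\tilde g^{1/2})^2d\lambda\le D$. Under either density, $t=t(\cdot;\gamma)$ has second moment at most $1/\sigma$. By the Cauchy–Schwarz inequality,

$$\{\psi(\theta)-\tilde\psi\}^2=\Big\{\int t\,(g-\tilde g)\,d\lambda\Big\}^2\le D\int t^2(g^{1/2}+\tilde g^{1/2})^2d\lambda\le4D/\sigma.\tag{7}$$

The square of a sum of three terms is at most three times the sum of their squares. So (6) and (7) give

$$E_{\theta,\gamma}\{\hat\psi-\psi(\theta)\}^2\le\frac{48D}{\sigma}+\frac{18\ln(9Cn^32^{\tilde I})}{n\sigma}.$$

Since $54\ln2<48$, taking the infimum over $(\tilde\theta,\tilde\gamma)$ proves (i). ∎

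*Remark 2.* The dimension does not appear in the factor $48/\sigma$. In Example 1 it can also be removed from $c$. Interleaving the binary digits of the coordinates of $X$ identifies the model in dimension $d$ with the model in dimension 1, and we may code step functions through this identification.

### 4.3. Consequences for stratified sampling

The estimator is the same in all three parts of the following corollary, and it is not told which part applies.

**Corollary 1.** In Example 1:

(i) $\hat\psi$ is consistent at every measurable pair $(p,\pi)$.

(ii) The risk is $O\{(\log n)/n\}$ uniformly over all pairs in which at least one of $p$ and $\pi$ is a linear logistic function with coefficients in a fixed bounded set. The other function may be any measurable function allowed by the model.

(iii) Let $(p,\pi)$ be a random pair of step functions satisfying (a) or (b) of Lemma 2. Then the average risk is at most $48\{b+\log n+O(1)\}/(n\sigma)$.

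*Proof.* Bounding Bernoulli divergences by chi-squared distances gives

$$\mathrm{KL}(P_{p,\pi}\|P_{\tilde p,\tilde\pi})\le\int\frac{(p-\tilde p)^2}{\tilde p(1-\tilde p)}\,dx+\int\frac{(\pi-\tilde\pi)^2}{\tilde\pi(1-\tilde\pi)}\,dx.$$

Any measurable $p$ is within $2\delta$ in $L_2$ of a step function with values in $[\delta,1-\delta]$. The first integral can therefore be made arbitrarily small. So can the second, using values in $[\sigma,1-\delta]$. Hence $\rho_n\to0$, which proves (i).

In (ii), the logistic function is within $1/n$, uniformly in $x$, of a permitted step function of complexity $O(\log n)$ whose values stay away from 0 and 1. Approximate the other function as closely as we wish. By Lemma 2 the two step functions share $O(\log n)$ bits, however complex the second is. Thus $\rho_n=O\{(\log n)/n\}$.

Part (iii) follows from Lemma 2 and Theorem 2(i). ∎

*Remark 3.* Little shared information does not mean little confounding. In (iii), $p$ and $\pi$ may both depend strongly on a common severity score, provided that its description fits within the $b$ bits. The generator of $p$ may add random detail at arbitrarily fine scales, and $\pi$ may have arbitrary detail of its own. Then neither function can be estimated from $n$ observations, and the mean of the observed outcomes can be badly biased. Nevertheless $\hat\psi$ is accurate once $n\sigma$ is large compared with $b+\log n$.

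## 5. NON-EXISTENCE OF MUCH BETTER SFB ESTIMATORS

We call a sequence of estimators *computable* if its risk at a finitely described pair can be computed, to any accuracy, from $n$ and the pair. This holds for any estimator with values in $[0,1]$ that is printed by an algorithm which reads binary digits of the data and halts with probability one. The following theorem is proved in the Appendix.

**Theorem 3.** Consider Example 1 with $\sigma\le1/4$. There are positive constants $c_0$ and $C_0$ such that the following hold for all $n\ge2$ and every SFB estimator $\check\psi$.

(i) For each integer $k$ with $C_0\log n\le k\le n$,

$$\sup_{\mathcal P_k}E(\check\psi-\psi)^2\ge c_0\max\Big\{\frac kn\,2^{-7\sqrt{\log k}},\;\Big(\frac kn\Big)^2\Big\}.$$

(ii) For $C_0/n\le r\le1$, the supremum of the risk over $\{\rho_n\le r\}$ is at least $c_0r$.

(iii) If $\check\psi$ belongs to a computable sequence, its risk is at least $c_0$ at some pair in $\mathcal P_{C\log n}$. Here $C$ depends on the sequence but not on $n$.

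**Corollary 2.** In Example 1 with $\sigma\le1/4$:

(i) An SFB estimator that is uniformly consistent over $\mathcal P_{k_n}$ exists if and only if $k_n/n\to0$.

(ii) For $C_0\log n\le k\le n$, the minimax SFB risk over $\mathcal P_k$ is $k^{1-o(1)}/n$ as $n\to\infty$.

(iii) For $C_0(\log n)/n\le r\le1$, the minimax SFB risk over $\{\rho_n\le r\}$ is of exact order $r$.

The estimator $\hat\psi$ attains these bounds without knowledge of $k$ or $r$.

*Proof.* Combine Theorems 2(i) and 3. For necessity in (i), note that $\mathcal P_k$ increases with $k$ and use the bound $(k/n)^2$. We may restrict estimators to $[0,1]$, and then uniform consistency is equivalent to uniform convergence of the risk to zero. ∎

### 5.1. Interpretation and limitations

Over the classes $\mathcal P_k$, the failure of uniform consistency found in reference 1 requires that the design share with the outcome law a number of bits comparable to the sample size. Roughness and high dimension make room for that much shared information, but do not themselves produce the failure.

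Known randomization probabilities retain two advantages. First, they protect against shared information, whose absence cannot be verified from the data. In the Appendix a pair with $I=O(1)$ is nearly indistinguishable from a mixture of strongly dependent pairs. Second, they yield a guarantee at every pair by a simple calculation, whereas Theorem 3(iii) shows that every SFB estimator satisfying (1) is uncomputable.

We have not closed the gap $2^{7\sqrt{\log k}}$ between the upper and lower bounds over $\mathcal P_k$. Nor do we claim that $\hat\psi$ is efficient, or minimax over smoothness classes.

## 6. BAYESIAN PERSPECTIVE: ARBITRARY PRIORS

We now let $(\theta,\gamma)$ be random with joint law $\Lambda$, and average the risk over $\Lambda$. Algorithmic complexity is then no longer needed. From here on the parameter spaces are standard Borel and all functions are jointly measurable. Let $\Lambda_1$ and $\Lambda_2$ be the marginals of $\Lambda$, and let $\mathcal I(\theta;\gamma)=\mathrm{KL}(\Lambda\|\Lambda_1\times\Lambda_2)$ be the Shannon information.

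**Theorem 4.** (i) Assume (A) and (B). Let $\hat\psi_\mu$ be the posterior mean of $\psi$ computed from $L_1$ and any prior $\mu$ on $\Theta$. Then, for every $\Lambda$,

$$E(\hat\psi_\mu-\psi)^2\le\frac{24}{n\sigma}\{\ln3+\mathcal I(\theta;\gamma)+\mathrm{KL}(\Lambda_1\|\mu)\}.$$

(ii) In Example 1 with $\sigma\le1/4$, for each $0\le k\le n$ there is a $\Lambda$ with $\mathcal I(\theta;\gamma)\le k$ under which every SFB estimator has average risk at least $c_1(1+k)/n$. Here $c_1>0$ is an absolute constant, and the estimator may depend on $\Lambda$.

Thus, for fixed $\sigma\le1/4$ and a correct prior for $p$, the worst-case risk of ignoring the design is of exact order $(1+k)/n$. The use of (2) to pay for dependence by mutual information is due to Russo and Zou [17] and Xu and Raginsky [18].

*Proof of (i).* Let $Q$ be the law under which $(\theta,\gamma)\sim\mu\times\Lambda_2$ and the sample is drawn from $P_{\theta,\gamma}$. Let $\theta'$ be a further draw from the posterior. By (A), that posterior is the $Q$-conditional law of $\theta$ given $(\gamma,\mathbf O)$. Hence $(\theta',\gamma,\mathbf O)$ and $(\theta,\gamma,\mathbf O)$ have the same law under $Q$.

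Write $\psi'=\psi(\theta')$. Jensen's inequality, the Cauchy–Schwarz inequality and Lemma 1 give

$$E_Q\,e^{\kappa(\hat\psi_\mu-\psi)^2/4}\le E_Q\,e^{\kappa(\psi'-\psi)^2/4}\le E_Q\big\{e^{\kappa(\psi'-T_\gamma)^2/2}\,e^{\kappa(\psi-T_\gamma)^2/2}\big\}\le3.$$

The divergence of the true law of $(\theta,\gamma,\mathbf O)$ from $Q$ is $\mathcal I(\theta;\gamma)+\mathrm{KL}(\Lambda_1\|\mu)$. Now apply (2). Part (ii) is proved in the Appendix. ∎

### 6.1. An estimator computed by linear programming

Posterior means can be hard to compute even when the prior is easy to simulate. Under a stronger form of the information bound, simulation suffices. In Example 1, define the imbalance of a function $p$ under weights $w\in[0,1/\sigma]^n$ by

$$\beta(w,p)=\Big|n^{-1}\sum_i(R_iw_i-1)\,p(X_i)\Big|.$$

Draw $p_1,\ldots,p_N$ independently from $\mu$. Let $(\hat z,\hat w)$ be the lexicographically smallest point $(z,w)\in[0,1/\sigma]^{n+1}$ such that $\beta(w,p_j)\le z$ for all $j$. Put

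$$\hat\psi_{\rm LP}=n^{-1}\sum_iR_i\hat w_iY_i.$$

These are balancing weights [19] for functions simulated from the prior.

**Theorem 5.** In Example 1, suppose that $\Lambda\le2^k(\mu\times\Lambda_2)$ as measures. Let $n\ge2$ and $N=\lceil2^kn^2\rceil$. Then, for an absolute constant $C$,

$$E(\hat\psi_{\rm LP}-\psi)^2\le\frac{C(k+\log n)}{n\sigma^2}.$$

The linear programs have size polynomial in $n$ when $k=O(\log n)$. The proof, in the Appendix, uses the sampled-constraint argument of Calafiore and Campi [20].

## 7. COVERAGE OVER A LIFETIME OF STUDIES

Reference 1 also shows that a statistician who ignores the design cannot guarantee 95 per cent coverage over a lifetime of studies with intervals that shrink. We now bound the shortfall in terms of shared information. In this setting no constant factor is lost.

Study $j$ has parameters $(\theta_j,\gamma_j)$ and data $Z_j$. The designers possess private information $\omega$, which may be dependent on $(\theta_1,\theta_2,\ldots)$. Each $\gamma_j$ is a function of $\omega$ and the published data $Z_1,\ldots,Z_{j-1}$. Given $\omega$, the parameters and the past, $Z_j$ has a density that factors as in (A).

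After study $j$ the statistician takes an action $a_j$ from a finite set. There are $h$ criteria $\ell_{jr}(\theta_j,a_j)\in[-1,1]$, $r=1,\ldots,h$, and we suppose that some design-based rule $\delta_j$ meets them all:

$$E_{\theta,\gamma}\,\ell_{jr}\{\theta,\delta_j(Z_j,\gamma)\}\le0\qquad\text{for all }\theta,\gamma,r.\tag{8}$$

Let $\mu$ be any prior for the sequence $(\theta_1,\theta_2,\ldots)$. Let $\mu_J$ and $\nu_J$ be the prior law and the true law of $(\theta_1,\ldots,\theta_J)$, and put

$$D_J=\mathcal I(\theta_1,\ldots,\theta_J;\omega)+\mathrm{KL}(\nu_J\|\mu_J).$$

**Theorem 6.** Assume (8). For each $\mu$ there is a rule in which $a_j$ depends on the data only through the likelihoods for $\theta_1,\ldots,\theta_j$, with the following property. For every true law, every such choice of designs and every $J$,

$$E\max_r\frac1J\sum_{j\le J}\ell_{jr}(\theta_j,a_j)\le3\Big\{\frac{D_J+\ln(4hJ)}{J}\Big\}^{1/2}.$$

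*Proof.* We use an exponential potential, as in sequential prediction [21]. The losses are never observed here, so we minimize the posterior mean of the potential. With $\eta$ ranging over $1,\frac12,\frac14,\ldots$, define

$$\Phi_j=\sum_{r,\eta}\frac{\eta}{2h}\exp\Big\{\eta\sum_{i\le j}\ell_{ir}(\theta_i,a_i)-\frac{j\eta^2}{2}\Big\},$$

so that $\Phi_0=1$. Choose $a_j$ to minimize the posterior mean of $\Phi_j$, computed from $\mu$ and the factors $L_1$ of the first $j$ studies.

Let $Q$ be the law under which the parameter sequence has law $\mu$ and is independent of $\omega$, with the same rules for designs and data. By (A), the posterior just used is the $Q$-conditional law of the parameters given $(\omega,Z_1,\ldots,Z_j)$. The action $\delta_j(Z_j,\gamma_j)$ is a function of these conditioning variables. Substituting it for $a_j$ therefore cannot decrease $E_Q\Phi_j$.

Given the parameters, $\omega$ and the past, (8) and Hoeffding's lemma bound the mean of $\exp\{\eta\,\ell_{jr}(\theta_j,\delta_j)\}$ by $e^{\eta^2/2}$. Hence $E_Q\Phi_j\le E_Q\Phi_{j-1}$, and so $E_Q\Phi_J\le1$.

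By (2), $E\ln\Phi_J\le D_J$ under the true law. Keeping one term of $\Phi_J$, we obtain for each $\eta$

$$E\max_r\frac1J\sum_{j\le J}\ell_{jr}\le\frac{D_J+\ln(2h/\eta)}{\eta J}+\frac\eta2 .$$

Put $v=[\{D_J+\ln(4hJ)\}/J]^{1/2}$, which is at least $J^{-1/2}$. If $v\ge1$ the theorem is trivial. Otherwise choose $\eta\in(v/2,v]$. Then $2h/\eta\le4hJ$, and the right side is at most $2v+v/2$. ∎

*Example.* For given $n$ and $\sigma$, the conservative 95 per cent interval of reference 1, Section 8.1, has a fixed length $l$. Take as actions the intervals of length $l+\varepsilon$ whose left endpoints lie on a grid of mesh $\varepsilon$ in $[0,1]$. Let $\ell$ be the indicator of non-coverage minus $0.05$. Then (8) holds.

If $D_J=o(J)$, Theorem 6 gives likelihood-based intervals of length $l+\varepsilon$ whose expected lifetime coverage is at least $0.95-o(1)$. The second term of $D_J$ stays bounded whenever $\mu$ is a countable mixture that gives positive weight to the true law. Information that the designers obtain from the published studies is not charged at all.

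## APPENDIX

Throughout the Appendix we work in Example 1. The functions constructed for the lower bounds depend only on the first coordinate of $X$. We use Le Cam's method in the following form.

**Lemma 3.** Let $\Lambda_+$ and $\Lambda_-$ be finitely supported priors under which the laws of the sample are within $1/2$ in total variation. Suppose that, for some $\psi_0$ and $\Delta>0$, the prior $\Lambda_\pm$ gives probability at least $7/8$ to the pairs that lie in a set $\mathcal S$ and satisfy $\pm(\psi-\psi_0)\ge\Delta$. Then every SFB estimator has risk at least $\Delta^2/8$ at some pair in $\mathcal S$.

*Proof.* We have $P_+(\check\psi\le\psi_0)+P_-(\check\psi>\psi_0)\ge1/2$. After the exceptional pairs are removed, the sum is at least $1/4$, so one term is at least $1/8$. On the corresponding event the error is at least $\Delta$. ∎

### Proof of Theorem 3

**Step 1. A basic family.** This is essentially the family used in reference 1. Let $N$ be the smallest power of 2 with $N\ge8n^2$, and divide $[0,1]$ into $N$ equal cells. For $s\in\{-1,1\}^N$, let $h_s$ equal $s_j$ on the left half of cell $j$ and $-s_j$ on the right half. For rational $a,b\in(0,1/2]$ put

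$$\pi_s=\frac{1+ah_s}{2},\quad p_s=\frac{1+bh_s}{2},\qquad \pi_0=\frac12,\quad p_0=\frac{1+ab}{2}.$$

The target is $1/2$ at each $(p_s,\pi_s)$ and $(1+ab)/2$ at $(p_0,\pi_0)$. So Lemma 3 can be applied with $\Delta=ab/4$.

Let $\bar P$ be the law of the sample when $s$ is uniformly distributed, and let $P_0$ be its law under $(p_0,\pi_0)$. Averaged over $s$, $\pi_s(x)$ equals $\pi_0$ and $\pi_s(x)p_s(x)$ equals $\pi_0p_0$. Thus $\bar P$ and $P_0$ agree given covariates that lie in distinct cells, and

$$\|\bar P-P_0\|_{\rm TV}\le n^2/(2N)\le1/16.\tag{9}$$

Since $\pi_0$ is a fixed string, (K3) gives $I(p:\pi_0)=O(1)$ uniformly in $p\in\Theta_0$.

**Step 2. Parts (ii) and (iii).** Take $b=1/2$, and let $a$ be the largest power of $1/2$ with $a\le r^{1/2}/2$. Comparing $(p_s,\pi_s)$ with $(p_s,\pi_0)$ gives

$$\rho_n(p_s,\pi_s)\le a^2+O(1/n)\le r$$

when $C_0$ is large. Similarly $\rho_n(p_0,\pi_0)\le r$. Since $\Delta\ge r^{1/2}/32$, (9) and Lemma 3 prove (ii).

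With $a=b=1/2$, the same argument shows that, for each $n$, the risk is at least $2^{-11}$ at some finitely described pair. For a computable sequence, a systematic search finds a pair at which the risk exceeds $2^{-12}$. This pair is computable from $n$, so $I(p:\pi)\le K(p)=O(\log n)$. This proves (iii).

**Step 3. The bound $(k/n)^2$.** We thin the basic family by the random covering argument of Wyner [22]. Let $a=b$ be the largest power of $1/2$ with $a^2\le k/(12n)$, so that $\Delta\ge k/(192n)$.

At each $x$, consider the outcomes $(R,RY)=(0,0),(1,1),(1,0)$. Their probabilities under $(p_s,\pi_s)$ and under $(p_0,\pi_0)$ differ in absolute value by $a/2$, $a/2$ and $0$. Under $(p_0,\pi_0)$, the first has probability $1/2$ and the second at least $1/4$. The chi-squared distance for one observation is therefore at most $3a^2/2$. Hence the likelihood ratio $W_s$ of the whole sample satisfies

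$$E_0W_s^2\le e^{3na^2/2}\le2^{k/4}.$$

Draw $F=2^{\lfloor k/2\rfloor}$ sign vectors independently and uniformly. Let $\hat P$ be the average of the corresponding laws of the sample. Its density with respect to $P_0$ is an average of $F$ independent terms, each with mean $d\bar P/dP_0$. By the Cauchy–Schwarz inequality,

$$E\|\hat P-\bar P\|_{\rm TV}\le\tfrac12\big(2^{k/4}/F\big)^{1/2}\le\tfrac14\qquad(k\ge10).$$

By (9), some list of $F$ vectors has $\|\hat P-P_0\|_{\rm TV}\le1/2$.

This distance is a rational number computable from the list, so the first such list is computable from $(n,k)$. Each $p_s$ on it is determined by $n$, $k$ and its position. Consequently

$$I(p_s:\pi_s)\le K(p_s)\le k/2+O(\log n)\le k$$

when $C_0$ is large. Also $(p_0,\pi_0)\in\mathcal P_k$, and Lemma 3 gives the bound.

**Step 4. The bound $(k/n)2^{-7\sqrt{\log k}}$.** We now use only slightly more than $n$ cells, and make $p$ and $\pi$ weakly dependent within each. Cells that contain several observations are handled by matching moments, a device used for functional estimation in reference 23 and for discrete confounders in reference 24.

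Let $m=\lceil\sqrt{\log k}\,\rceil$. Let $N$ now be the power of 2 with $n2^m\le N<n2^{m+1}$, and let $\varepsilon$ be the largest power of $1/2$ with $N\varepsilon^2\le k/16$. Then $\varepsilon\le1/4$ and $N\varepsilon^2>k/64$.

Under $\Lambda_\pm$, attach to the $N$ cells independent pairs $(U_j,S_j)\in\{0,\ldots,m\}\times\{-1,1\}$ with probabilities

$$\tfrac12\binom mu2^{-m}\{1\pm\varepsilon s\,g(u)\},\qquad g(u)=(-1)^u\frac{m}{m+u}.\tag{10}$$

On cell $j$ put $p=1/2+S_j/4$ and $\pi=\pi_{U_j}$, where $\pi_u=(m+u)/(4m)\in[1/4,1/2]$.

*Separation.* We have $E_\pm S_j=\pm\varepsilon\zeta$, where

$$\zeta=2^{-m}\sum_u\binom mu g(u)=2^{-m}m\int_0^1x^{m-1}(1-x)^m\,dx=2^{-m}\binom{2m}{m}^{-1}\ge8^{-m}.$$

Also $\psi=1/2+\sum_jS_j/(4N)$. Put $\Delta=\varepsilon\zeta/8$. By Chebyshev's inequality, $\pm(\psi-1/2)\ge\Delta$ except with probability at most

$$4/(N\varepsilon^2\zeta^2)\le256\cdot64^m/k.$$

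This is below $1/16$ when $C_0$, and hence $k$, is large. Moreover

$$\Delta^2\ge2^{-13-7m}\,k/n\ge2^{-20}\,2^{-7\sqrt{\log k}}\,k/n.$$

*Distance between the laws of the sample.* Condition on the covariates, so that different cells contribute independently. Consider a cell with $v$ observations, of which $w$ are selected. Given $(U_j,S_j)=(u,s)$, their responses have probability $\pi_u^w(1-\pi_u)^{v-w}H(s)$, where $H$ does not involve $u$ and $H\equiv1$ if $w=0$. By (10), the two marginal probabilities differ by

$$\varepsilon\Big\{\sum_ssH(s)\Big\}\Big\{2^{-m}\sum_u\binom mu g(u)\,\pi_u^w(1-\pi_u)^{v-w}\Big\}.$$

If $w=0$, the first bracket vanishes. If $w\ge1$, we use $g(u)\pi_u=(-1)^u/4$. The second bracket is then a multiple of the $m$th difference of a polynomial in $u$ of degree $v-1$, and vanishes when $v\le m$.

So only cells with more than $m$ observations distinguish the priors. Their expected number is at most

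$$N(n/N)^{m+1}\le N2^{-m(m+1)}\le N/k.$$

By the data processing inequality, each such cell contributes at most the divergence between the two laws (10). That divergence is at most $4\varepsilon^2/(1-\varepsilon)\le6\varepsilon^2$. The divergence between the two laws of the sample is therefore at most $6N\varepsilon^2/k<1/2$. By Pinsker's inequality their total variation distance is at most $1/2$.

*Shared information.* Write $U$ and $S$ for the vectors of cell values. By (K3),

$$K(p)\le N+O(\log N),\qquad K(S\mid U,m)\le K(p\mid\pi)+O(1).$$

The conditional probability of $S$ given $U$ is $2^{-N}W$, where $W=\prod_j\{1\pm\varepsilon S_jg(U_j)\}$. By (K1) and (10),

$$E_\pm\frac{2^{-K(S\mid U,m)}}{2^{-N}W}\le1,\qquad E_\pm W\le(1+\varepsilon^2)^N\le2^{k/8}.$$

Apply Markov's inequality to each, with the factor 32. Except with probability at most $1/16$, we obtain $K(S\mid U,m)\ge N-k/8-10$. On that event, since $\log N=O(\log n)$,

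$$I(p:\pi)\le k/8+O(\log n)\le k$$

when $C_0$ is large. All the hypotheses of Lemma 3 now hold with $\mathcal S=\mathcal P_k$, which completes the proof of (i). ∎

### Proof of Theorem 4(ii)

Suppose first that $k<1$ or $n<10$. Take $\pi\equiv1$, and let $p$ be a constant uniformly distributed on $[0,1]$. Then $\mathcal I=0$ and the Bayes risk is $1/\{6(n+2)\}$, which suffices.

Otherwise use the list constructed in Step 3, with $n$ in place of $k$. Let $\Lambda'$ put mass $1/2$ on $(p_0,\pi_0)$ and spread mass $1/2$ uniformly over the list. By the argument of Lemma 3, every SFB estimator has average risk at least $\Delta^2/4$ under $\Lambda'$, where $\Delta\ge1/192$.

Let $\Lambda$ be the mixture that gives weight $\tau=k/(4n)$ to $\Lambda'$ and weight $1-\tau$ to $(p_0,\pi_0)$. The average risk under $\Lambda$ is at least $\tau\Delta^2/4$. The Shannon information is at most the entropy of $p$, which is at most

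$$\ln2+\tau\ln(2^{n/2}+1)\le\ln2+k/4\le k.\qquad\blacksquare$$

### Proof of Theorem 5

Write

$$\hat\psi_{\rm LP}-\psi=\frac1n\sum_iR_i\hat w_i\{Y_i-p(X_i)\}+\frac1n\sum_i(R_i\hat w_i-1)p(X_i)+\Big\{\frac1n\sum_ip(X_i)-\psi\Big\}.$$

The weights do not depend on the $Y_i$. The first and third terms therefore have second moments at most $1/(4n\sigma^2)$ and $1/(4n)$. The second term has absolute value $\beta(\hat w,p)\le1/\sigma$. Its second moment is at most $E\hat z^2+\sigma^{-2}P(V)$, where $V=\{\beta(\hat w,p)>\hat z\}$.

The weights $w_i^*=1/\pi(X_i)$ lie in $[0,1/\sigma]$, so $\hat z\le\max_j\beta(w^*,p_j)$. Hoeffding's inequality gives $P(\hat z>u)\le2Ne^{-2n\sigma^2u^2}$. Hence

$$E\hat z^2\le\frac{1+\ln(2N)}{2n\sigma^2}.$$

To bound $P(V)$, regard $p,p_1,\ldots,p_N$ as defining $N+1$ convex constraints on $(z,w)$. Let $v^*$ be the lexicographically smallest point of the box that satisfies them all. The points of the box that precede $v^*$ form a convex set, which misses the intersection of the constraints. By Helly's theorem in dimension $n+1$, it already misses the intersection of at most $n+1$ of them. Deleting any other constraint leaves the solution equal to $v^*$. Thus at most $n+1$ constraints are violated by the solution computed from the remaining $N$.

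Under $\mu\times\Lambda_2$, the functions $p,p_1,\ldots,p_N$ are exchangeable given the $(X_i,R_i)$. So $V$ has probability at most $(n+1)/(N+1)$ under that law. Under $\Lambda$ its probability is at most $2^k(n+1)/(N+1)\le2/n$. Collecting the bounds proves the theorem. ∎
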